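# The size of semidefinite reformulations of expected residual minimization for affine stochastic second-order-cone complementarity problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected residual minimization (ERM) model of Luo and Zhang for stochastic second-order-cone complementarity problems whose defining mapping is affine in the decision variables. We ask how large a semidefinite program must be to reproduce this nonconvex model with accuracy $\varepsilon$, for all normalized data, when its feasible set does not depend on the data. For one cone, a size linear in the number of variables and quadratic in $1/\varepsilon$ suffices. For a product of three or more equal nonpolyhedral cones of sufficiently large total dimension $n$, the optimal size is $\varepsilon^{-\Theta(n)}$. This holds when $\varepsilon$ is below a fixed negative power of $n$ and there are at most $n$ free variables. Under the same conditions, the optimal size for the nonnegative orthant is $2^{\Theta(n)}$. The lower bounds follow from an averaging argument that turns any small positive semidefinite factorization into one that is smooth in both arguments. The case of exactly two cones is left open.

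**MSC:** 90C33; 90C15; 90C22

**Keywords:** Second-order-cone; Stochastic complementarity problems; Expected residual minimization; Semidefinite reformulation; Positive semidefinite rank

## 1 Introduction

Write
$$\mathcal K^k=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{k-1}\mid \|\bar x\|\le x_0\}$$
for the second-order-cone of dimension $k$. Let $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}$, where $n_1\ge\dots\ge n_m\ge1$ and $n=\sum_i n_i$. Given a random element $\xi$ and a mapping $F$ with values in $\mathbb R^{n+l}$, the stochastic second-order-cone complementarity problem (SSOCCP) asks for $w=(x,y,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^l$ with
$$x\in\mathcal K,\qquad y\in\mathcal K,\qquad\langle x,y\rangle=0,\qquad F(w,\xi)=0\quad\text{almost surely}.$$
If all $n_i=1$, then $\mathcal K$ is the nonnegative orthant.

One vector can rarely satisfy every scenario. Chen and Fukushima [1] therefore proposed minimizing the expected residual. Their approach was developed for monotone problems in [2] and for second-order-cones in [3, 4]. The version of Luo and Zhang [5] is
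$$\min_w\ \mathbb E\|F(w,\xi)\|^2+\|\phi_0(x,y)\|^2,\qquad \phi_0(x,y)=x-[x-y]_+,\tag{1.1}$$
where $[\cdot]_+$ is the projection onto $\mathcal K$. They proved that limits of global solutions of smoothed sample average approximations solve (1.1). They worked with a single cone, since their convergence analysis extends to products.

Those approximations are nonconvex, so the task of finding global solutions remains. For strongly monotone affine problems, convexity can be gained by changing the residual [6]. To convexify (1.1) itself, the natural tool is semidefinite programming. It gives exact reformulations of several nonconvex quadratic problems over balls and second-order-cones [7, 8], and strong relaxations of others [9]. Moreover, the constraint $x\in\mathcal K$ has lifted linear approximations of size $O(n\log(1/\varepsilon))$ [10]. One may thus hope for a small semidefinite reformulation of (1.1) when $F$ is affine and there are few cones.

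Two kinds of obstruction are known. Scheiderer [11] showed that some convex semialgebraic sets have no exact semidefinite representation. The same holds for copositive cones of order at least five [12, 13]. These theorems do not quantify the size of approximations. Lee, Raghavendra and Steurer [14] proved quantitative bounds for Boolean problems, including $2^{\Omega(m^{2/13})}$ for the cut polytope on $m$ vertices. Bounds for a fixed polytope, however, cannot grow indefinitely as the accuracy increases.

We bound the least size $s(\mathcal K,\varepsilon)$ of an $\varepsilon$-accurate semidefinite model of (1.1) with affine $F$ (Definition 2.1). Put
$$d_j=\sum_{i\ge j}\max\{n_i-2,0\}.$$
Our main result, Theorem 4.1, gives absolute constants $c,C>0$ such that
$$s(\mathcal K,\varepsilon)\ge\varepsilon^{-c\,d_3}\qquad\text{whenever } d_3\ge C\text{ and }\varepsilon\le d_3^{-C}.$$
For three or more equal cones and $l\le n$, this matches the size of a plain discretization up to the constant in the exponent. A single cone, in contrast, has models of polynomial size (Theorem 2.1). So the reduction to one cone, harmless for convergence, hides an exponential difference for convexification. The simplest case of our method also gives $s(\mathcal K,\varepsilon)\ge2^{cm}$ for large $m$ and $\varepsilon\le m^{-8}$ (Theorem 3.1).

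Several ingredients come from earlier work. The passage from formulations to positive semidefinite factorizations is due to [15, 16], and our normalization of the factors is a variant of [17]. Averaging matrix-valued functions to obtain nearly low-degree functions appears in Razborov's work on quantum communication [18] and in [14]. Averaging over random subspheres was analyzed by Klartag and Regev [19]. The conflict between smooth factors and a polynomial that is not a sum of squares is Scheiderer's idea [11], and we use a polynomial of Choi and Lam [20]. Our new step is to smooth *both* factors, each relative to its own mean, and then to split one of them spectrally.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The cone of positive semidefinite matrices of order $s$ is $\mathbb S^s_+$, and $\pm A\preceq B$ means $-B\preceq A\preceq B$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathcal F}$ is the Frobenius norm. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

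Section 2 defines the models and proves the upper bounds. Sections 3 and 4 prove the lower bounds. Section 5 gives examples, and Sect. 6 discusses the scope of the results.

## 2 Deterministic reformulation and its semidefinite approximation problems

Let $F(w,\xi)=H(\xi)(1,w)$, where $H$ has finite second moments. With $G=\mathbb E[H^TH]$, the objective of (1.1) is
$$\theta_G(w)=(1,w)^TG(1,w)+\|\phi_0(x,y)\|^2 .$$
Put $\theta_G^*=\inf_w\theta_G(w)$. We normalize the data to the class $\mathcal G=\{G\mid0\preceq G\preceq I\}$.

Every $G\in\mathcal G$ arises from three equally likely scenarios. Indeed, $3(n+l)\ge1+2n+l$, so the rows of $\sqrt3\,G^{1/2}$ can be distributed among three matrices $H$, padded with zero rows. Our results therefore apply equally to sample average problems with three samples.

**Definition 2.1** A *semidefinite model of size $s$* consists of an intersection $\mathcal R$ of $\mathbb S^s_+$ with an affine subspace, a point $X_w\in\mathcal R$ for every $w$, and an affine function $\ell_G$ for every $G\in\mathcal G$. It is *$\varepsilon$-accurate* if, for all $G\in\mathcal G$ and all $w$,
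$$|\ell_G(X_w)-\theta_G(w)|\le\varepsilon(1+\|w\|^2),\qquad \inf_{\mathcal R}\ell_G\ge\theta^*_G-\varepsilon .$$
The least size of such a model is denoted by $s(\mathcal K,\varepsilon)$.

The maps $w\mapsto X_w$ and $G\mapsto\ell_G$ are arbitrary. This is the usual notion of a semidefinite relaxation, as in [14], except that the objective may be reproduced with an error. Linear and second-order-cone constraints are covered by using diagonal blocks.

**Theorem 2.1** *For $0<\varepsilon\le1$,*
$$s(\mathcal K,\varepsilon)\le C\,4^m(n+l)(C/\varepsilon)^{d_1},\qquad s(\mathcal K^n,\varepsilon)\le C(n+l)\,\varepsilon^{-2}.$$

*Proof* Let $\mathcal C=\{(p,q)\in\mathcal K\times\mathcal K\mid\langle p,q\rangle=0\}$. By Moreau's decomposition, $r=\phi_0(x,y)$ if and only if $(x-r,y-r)\in\mathcal C$. For $\zeta=(\zeta_0,p,q,r,z)$, define $\tilde G\succeq0$ by
$$\zeta^T\tilde G\zeta=(\zeta_0,p+r,q+r,z)^TG(\zeta_0,p+r,q+r,z)+\|r\|^2 .$$
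Then $\|\tilde G\|\le C$, and
$$\zeta^T\tilde G\zeta\ge\theta_G^*\zeta_0^2\qquad\text{if }(p,q)\in\mathcal C,\ \zeta_0\ge0.\tag{2.1}$$
At $\zeta(w)=(1,x-r,y-r,r,z)$, with $r=\phi_0(x,y)$, the form equals $\theta_G(w)$. Also $\|\zeta(w)\|\le C(1+\|w\|)$. In each factor of $\mathcal K$, a complementary pair has $p^i=0$, or $q^i=0$, or
$$p^i=a(1,\omega),\qquad q^i=b(1,-\omega),\qquad a,b\ge0,\quad\|\omega\|=1.\tag{2.2}$$

Put $\delta=c\varepsilon$. Restrict each $\omega$ in (2.2) to a $\delta$-net with at most $2(C/\delta)^{n_i-2}$ points. This gives at most $4^m(C/\delta)^{d_1}$ convex cones $P\subseteq\mathcal C$. For each $P$, take a matrix variable $Y\succeq0$ indexed by the coordinates of $\zeta$, and require the $(p,q)$-part of its zeroth column to lie in $P$. These constraints have size $O(n+l)$. By (2.1) and a Schur complement, they imply
$$\operatorname{tr}(\tilde GY)\ge\theta_G^*Y_{00}.\tag{2.3}$$

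Add the constraint $\sum Y_{00}\ge1$ and put $\ell_G=\sum\operatorname{tr}(\tilde GY)$, summing over all blocks. Then $\ell_G\ge\theta_G^*$ on the feasible set. Each $\zeta(w)$ is within $C\delta\|\zeta(w)\|$ of a vector $\zeta'$ with $\zeta'_0\ge1$ whose $(p,q)$-part lies in some $P$. Define $X_w$ by setting that block equal to $\zeta'\zeta'^T$ and the others to zero. This proves the first bound.

For one cone with $n\ge2$, keep the two pieces $p=0$ and $q=0$, but treat (2.2) differently. Let $\lambda=\max\{1,a,b\}$. Round the entries of $(1,a,b)/\lambda$ up to multiples of $\delta$, obtaining one of $O(\delta^{-2})$ triples $(t,a',b')$. For each triple, consider the linear map
$$T(\tau,\omega,r,z)=\big(t\tau,\ a'(\tau,\omega),\ b'(\tau,-\omega),\ r,\ z\big).$$
Use the block $Y=TZT^T$, where $Z\succeq0$ and $\operatorname{tr}Z_{\omega\omega}=Z_{\tau\tau}$.

A positive semidefinite matrix satisfying one homogeneous linear equation is a sum of positive semidefinite rank-one matrices satisfying that equation [7]. Hence (2.3) holds again. The vector $\zeta'=T(\lambda,\lambda\omega,r,z)$ has $\zeta'_0\ge1$ and approximates $\zeta(w)$ as before. □

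The next three lemmas prepare the lower bounds. An *$\eta$-factorization of order $s$* of a function $\Phi(a,b)$ is a pair of families $A_a,B_b\in\mathbb S^s_+$ with
$$|\operatorname{tr}(A_aB_b)-\Phi(a,b)|\le\eta\qquad\text{for all }a,b.$$

**Lemma 2.1** *Let $S$ be a compact subset of a sphere of radius $R\le2$ centered at the origin, and let $L\ge1$. Suppose that a matrix $0\preceq G_0\preceq I/2$ and a linear map $\Pi$ with $\|\Pi\|\le2$ satisfy:*

1. *$\operatorname{dist}(\Pi w,S)^2\le L\,\theta_{G_0}(w)$ for all $w$;*
2. *each $\omega\in S$ equals $\Pi w$ for some $w$ with $\theta_{G_0}(w)=0$ and $\|w\|^2\le L$.*

*Let $M$ range over the symmetric matrices with $\|M\|\le1$ whose quadratic forms are nonnegative on $S$. If $\varepsilon\le2^{-8}$, then $(M,\omega)\mapsto\omega^TM\omega$, $\omega\in S$, has a $19L\sqrt\varepsilon$-factorization of order $s(\mathcal K,\varepsilon)+1$.*

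*Proof* Put $\delta=\sqrt\varepsilon$ and define $G\in\mathcal G$ by
$$\theta_G(w)=\theta_{G_0}(w)+\delta(\Pi w)^T(M+I)\Pi w .$$
The form of $M+I$ is convex. On $S$ it is at least $R^2$, and its gradient has norm at most $8$. Thus
$$\theta_G\ge\delta R^2+\theta_{G_0}-8\delta\sqrt{L\theta_{G_0}}\ge\delta R^2-16L\delta^2 .$$
In an $\varepsilon$-accurate model, the affine function
$$\ell=\delta^{-1}(\ell_G-\delta R^2+16L\delta^2+\varepsilon)$$
is therefore nonnegative on $\mathcal R$. For $w$ as in condition 2, we have $|\ell(X_w)-\omega^TM\omega|\le19L\delta$.

Slater's condition holds in the smallest face of the semidefinite cone containing $\mathcal R$. Duality in that face gives $A\succeq0$ and $a_0\ge0$ with $\ell(X)=\operatorname{tr}(AX)+a_0$ on $\mathcal R$. Use the factors $\operatorname{diag}(A,a_0)$ and $\operatorname{diag}(X_w,1)$. □

**Lemma 2.2** *Let $\Phi$ be continuous on a product of two compact metric spaces, and let $\eta>0$ and $\Phi+2\eta\le\Gamma$. If $\Phi$ has an $\eta$-factorization of order $s$, then it has a continuous $2\eta$-factorization of order $s$ for which there are $\alpha_*,\sigma_*\succ0$ with*
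$$\|\alpha_*^{-1/2}A_a\alpha_*^{-1/2}\|_{\mathcal F}\le s,\qquad\|\sigma_*^{-1/2}B_b\sigma_*^{-1/2}\|_{\mathcal F}\le s,$$
$$\operatorname{tr}(\alpha_*B_b),\ \operatorname{tr}(A_a\sigma_*),\ \operatorname{tr}(\alpha_*\sigma_*)\le\Gamma\qquad\text{for all }a,b .$$

*Proof* Keep only the factors indexed by sufficiently fine finite nets, and add a small positive multiple of the identity to each. Interpolating by partitions of unity gives a continuous $2\eta$-factorization.

Let $\sigma_*$ maximize $\log\det$ over the convex hull of the $B_b$. First-order optimality gives $\operatorname{tr}(\sigma_*^{-1}B_b)\le s$, which implies the Frobenius bound. Choose $\alpha_*$ in the same way. The trace bounds follow by taking convex combinations. □

**Lemma 2.3** *If $B\succeq0$, $\sigma\succ0$ and $\tau>0$, then $B=B^\flat+B^\sharp$ with*
$$0\preceq B^\flat\preceq\tau\sigma,\qquad0\preceq B^\sharp\preceq\tau^{-1}B\sigma^{-1}B .$$

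*Proof* Split the spectral decomposition of $\sigma^{-1/2}B\sigma^{-1/2}$ into the eigenvalues at most $\tau$ and those above $\tau$. □

## 3 Lower bound in the number of cones

We first present the method in a discrete setting, where smoothness means having small second differences.

**Lemma 3.1** *There are absolute constants $\eta_0,c>0$ such that, for every sufficiently large multiple $N$ of four, each $\eta_0$-factorization of*
$$\Phi(a,b)=(a^Tb-N/2-1)(a^Tb-N/2-2),\qquad a,b\in\{0,1\}^{2N},$$
*has order $s\ge2^{cN}$.*

*Proof* Let $W$ be a large absolute constant, to be fixed at the end. The constants $C$ below do not depend on $W$. Put $\eta_0=W^{-3}$, and apply Lemma 2.2 with $\Gamma=CN^2$.

For $r,r'\in\{0,1\}^N$, each with $N/2$ ones, and independent uniform $a,b\in\{0,1\}^N$, let
$$p(u)=\mathbb P(r^Ta=N/4+u),\qquad u\in\mathbb Z.$$
This probability is largest at $u=0$, and $p(0)\ge1/N$. Define
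$$A(u)=\frac{\mathbb E_a\big[A_{(a,r')}\mathbf 1\{r^Ta=N/4+u\}\big]}{p(0)},\qquad
B(v)=\frac{\mathbb E_b\big[B_{(r,b)}\mathbf 1\{r'^Tb=N/4+v\}\big]}{p(0)} .$$
Then
$$\Big|\operatorname{tr}(A(u)B(v))-\frac{p(u)p(v)}{p(0)^2}(u+v-1)(u+v-2)\Big|\le2\eta_0 .\tag{3.1}$$

*Step 1: high frequencies are small.* For $|t|\le\pi$,
$$\hat B(t):=\sum_vB(v)e^{ivt}=p(0)^{-1}e^{-iNt/4}\,\mathbb E_b\big[B_{(r,b)}e^{itr'^Tb}\big].$$
Fix $r$, and temporarily let $r'$ range over the whole cube. The last expectation applies to $b\mapsto B_{(r,b)}$ the $N$th tensor power of
$$\frac12\begin{pmatrix}1&1\\1&e^{it}\end{pmatrix},$$
a matrix of norm $\cos(t/4)$. A uniform $r'$ has $N/2$ ones with probability at least $1/(N+1)$. So, for $r'$ uniform among such vectors,
$$\mathbb E_{r'}\|\sigma_*^{-1/2}\hat B(t)\sigma_*^{-1/2}\|_{\mathcal F}^2\le(N+1)N^2s^2\cos^{2N}(t/4).$$
The same estimate holds for $A$ on averaging over $r$. We can therefore fix $r,r'$ such that
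$$\int_{1/W\le|t|\le\pi}\|\sigma_*^{-1/2}\hat B(t)\sigma_*^{-1/2}\|\,dt\le\kappa:=CN^{3/2}s\cos^N\frac1{4W},$$
and likewise for $A$ and $\alpha_*$. If $W^2\kappa\Gamma>1$, the lemma follows. Suppose instead that $W^2\kappa\Gamma\le1$.

*Step 2: both factors are smooth.* Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put
$$k(v)=\frac1{2\pi}\int\chi(Wt)e^{-ivt}dt,\qquad\gamma(v)=W^{-1}(1+|v|/W)^{-4}.$$
The second differences of $k$ are bounded by $CW^{-2}\gamma$. Fourier inversion gives $\pm(B-k*B)(v)\preceq\kappa\sigma_*$, and similarly for $A$. Define
$$\alpha=\sum_u\gamma(u)A(u)+W^2\kappa\alpha_*,\qquad\sigma=\sum_v\gamma(v)B(v)+W^2\kappa\sigma_* .$$
Write $\Delta^2B=B(0)-2B(1)+B(2)$. Since the factors are positive semidefinite,
$$\pm\Delta^2A\preceq CW^{-2}\alpha,\qquad\pm\Delta^2B\preceq CW^{-2}\sigma .\tag{3.2}$$
We have $\sum\gamma(v)\le C$ and $\sum\gamma(v)v^2\le CW^2$. Together with (3.1) and Lemma 2.2, this gives
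$$\operatorname{tr}(\alpha\sigma),\ \operatorname{tr}(A(0)\sigma)\le CW^2 .\tag{3.3}$$

*Step 3: a contradiction.* Split $B(0)$ by Lemma 2.3 with $\tau=1/W$. The function $g(u)=\operatorname{tr}(A(u)B^\flat)$ satisfies $0\le g(1),g(2)\le2\eta_0$. By (3.2) and (3.3), $|\Delta^2g|\le C\tau$. Hence $g(0)\le C/W$.

Next put $Z(v)=A(0)^{1/2}B(v)\sigma^{-1/2}$. For $v=1,2$ we have $B(v)\preceq CW\sigma$, so
$$\|Z(v)\|_{\mathcal F}^2\le CW\operatorname{tr}(A(0)B(v))\le CW^{-2}.$$
Also $\|\Delta^2Z\|_{\mathcal F}^2\le CW^{-4}\operatorname{tr}(A(0)\sigma)\le CW^{-2}$. Therefore
$$\operatorname{tr}(A(0)B^\sharp)\le W\|Z(0)\|_{\mathcal F}^2\le C/W.$$
By (3.1), $2-2\eta_0\le\operatorname{tr}(A(0)B(0))\le C/W$. This is false for large $W$. □

**Theorem 3.1** *If $m\ge C$ and $0<\varepsilon\le m^{-8}$, then $s(\mathcal K,\varepsilon)\ge2^{cm}$.*

*Proof* Take $S=\{\pm m^{-1/2}\}^m$, $\Pi w=(x^i_0-y^i_0)_{i\le m}$, and
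$$\theta_{G_0}(w)=\frac16\sum_i\Big(\|\bar x^i\|^2+\|\bar y^i\|^2+(x^i_0+y^i_0-m^{-1/2})^2\Big)+\|\phi_0(x,y)\|^2 .$$
The map $\phi_0$ is nonexpansive in each argument. When $\bar x^i=\bar y^i=0$, its $i$th block is $(\min\{x_0^i,y_0^i\},0)$. So Lemma 2.1 applies with an absolute constant $L$.

Let $N$ be the largest multiple of four with $2N<m$. For $\omega\in S$, define bits $b_i=(1+m\omega_i\omega_m)/2$, $i\le2N$. Every bit vector occurs. On $S$ we have $m\omega_m^2=1$ and $\omega_mb_i=(\omega_m+\omega_i)/2$. Multiplying each factor of $\Phi(a,b)$ by $\sqrt m\,\omega_m$ thus writes $\Phi(a,b)$ as a quadratic form in $\omega$ of norm at most $Cm^3$. This form is nonnegative on $S$, being a product of consecutive integers.

Lemma 2.1 now gives a factorization of $\Phi$ of order $s(\mathcal K,\varepsilon)+1$, with error $Cm^3\sqrt\varepsilon\le C/m$. Apply Lemma 3.1. □

*Remark 3.1* The function $\Phi$ records the slacks of valid inequalities at vertices of the cut polytope. By the factorization theorem [15, 16], Lemma 3.1 therefore strengthens the bound $2^{\Omega(m^{2/13})}$ of [14] for that polytope to $2^{\Omega(m)}$.

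## 4 Lower bound in the accuracy

We first show that a certain trigonometric function has no smooth factorization. We then prove two averaging estimates and realize that function inside the ERM problem.

The Choi–Lam polynomial [20], with one variable set to one, is
$$f(t)=t_1^4+t_2^2t_3^2+t_2^2+t_3^2-4t_1t_2t_3 .$$
It is nonnegative by the arithmetic–geometric mean inequality. For $0<h\le1$ and $v\in\mathbb T^3$, put
$$f_h(v)=4(1-\cos v_1)^2+\sin^2v_2\sin^2v_3+h^2(\sin^2v_2+\sin^2v_3)-4h\sin v_1\sin v_2\sin v_3 .$$
Taylor's formula gives
$$|f_h(ht)-h^4f(t)|\le Ch^6(1+\|t\|)^6 .\tag{4.1}$$

**Lemma 4.1** *There is $\beta\in(0,1]$ with the following property. Let $0<\delta\le1$, and let $P$ be a polynomial of degree at most two with $P^2\le f+\delta$ on $\{\|t\|\le1/\delta\}$. Then all coefficients of $P$ have absolute value at most $C\delta^\beta$.*

*Proof* Suppose first that $P^2\le f$ on $\mathbb R^3$. Restricting to the coordinate axes shows that
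$$P=a_1t_1^2+a_2t_2+a_3t_3+a_4t_2t_3+a_5t_1t_2+a_6t_1t_3 .$$
The points $(R,R^2,0)$ and $(R,0,R^2)$, with $R\to\infty$, force $a_5=a_6=0$. The four zeros of $f$ with $t_2,t_3=\pm1$ and $t_1=t_2t_3$ then force $P=0$.

The sets of admissible $P$ are compact and decrease to $\{0\}$ as $\delta\downarrow0$. Their largest coefficient is thus a bounded semialgebraic function of $\delta$ that tends to zero. Such a function is $O(\delta^\beta)$ for some $\beta>0$ [21]. □

**Lemma 4.2** *Let $A:\mathbb T\to\mathbb S^s_+$ and $B:\mathbb T^3\to\mathbb S^s_+$ be of class $C^4$, let $\alpha,\sigma\succ0$, and let $\Lambda\ge1$. Suppose that $\operatorname{tr}(\alpha\sigma)\le\Lambda$, that all derivatives of orders $0,\dots,4$ satisfy*
$$\pm\partial A\preceq\Lambda\alpha,\qquad\pm\partial B\preceq\Lambda\sigma,$$
*and that*
$$|\operatorname{tr}(A(u)B(v))-f_h(v_1+u,v_2,v_3)|\le h^5\qquad\text{for all }u,v .$$
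*If $h\le c$, then $\Lambda\ge h^{-\beta/20}$. The constant $c$ does not depend on $s$.*

*Proof* We may assume $\Lambda\le h^{-1/10}$. Let $e_1=(1,0,0)$. Fix $k\in\{0,\dots,4\}$ and put
$$Z(t)=h^{-2}\Lambda^{-1/2}A(kh)^{1/2}B(ht-khe_1)\,\sigma^{-1/2}.$$
Since $B\preceq\Lambda\sigma$, we have $B\sigma^{-1}B\preceq\Lambda B$. So (4.1) gives
$$\|Z(t)\|_{\mathcal F}^2\le f(t)+Ch^2(1+\|t\|)^6+h .$$
Since $\operatorname{tr}(A(kh)\sigma)\le\Lambda^2$, the third derivatives of $Z$ have Frobenius norm at most $h\Lambda^{3/2}$.

Let $P$ be the quadratic Taylor polynomial of $Z$ at zero. On $\|t\|\le h^{-1/10}$,
$$\|Z\|_{\mathcal F}\le Ch^{-1/5},\qquad\|Z-P\|_{\mathcal F}\le Ch^{11/20}.$$
For small $h$, it follows that $\|P\|_{\mathcal F}^2\le f+h^{1/10}$ on this ball. Apply Lemma 4.1 to the inner product of $P$ with each matrix of unit Frobenius norm. We obtain $\|Z(ke_1)\|_{\mathcal F}\le Ch^{\beta/10}$, that is,
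$$\operatorname{tr}\big(A(kh)B(0)\sigma^{-1}B(0)\big)\le C\Lambda h^{4+\beta/5},\qquad k=0,\dots,4 .$$

Split $B(0)$ by Lemma 2.3 with $\tau=\Lambda^{-2}$. Then
$$0\le\operatorname{tr}(A(kh)B^\sharp)\le C\Lambda^3h^{4+\beta/5}.$$
The function $g(u)=\operatorname{tr}(A(u)B^\flat)$ satisfies $|g^{(4)}|\le\Lambda\tau\operatorname{tr}(\alpha\sigma)\le1$.

Take the fourth difference of $\operatorname{tr}(A(u)B(0))$ at $u=0,h,\dots,4h$. Since $f_h(u,0,0)=u^4+O(u^6)$, it equals $24h^4+O(h^5)$. Consequently
$$24\le1+C\Lambda^3h^{\beta/5}+Ch,$$
which implies the assertion for small $h$. □

In the next two lemmas, $\psi$ is a continuous function with values in a Euclidean space, and $\|\psi\|\le1$. Groups and spheres carry their invariant probability measures. A subscript $j$ denotes a Fourier coefficient, and $|j|$ is the maximum norm of the frequency. Let $E(u)=\operatorname{diag}(e^{iu},1,\dots,1)\in\mathrm U(N)$, where $N\ge3$.

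**Lemma 4.3** *Let $\psi$ be defined on $\mathrm U(N)$. Choose $U\in\mathrm U(N)$ and a unit vector $\nu\in\mathbb C^N$ independently and uniformly. Put*
$$\bar\psi(u)=\int_{\{V\in\mathrm U(N):\,V\nu=\nu\}}\psi(E(u)UV)\,dV .$$
*Then $\mathbb E\|\bar\psi_j\|^2\le(N/|j|)^{N-2}$ for $j\ne0$.*

*Proof* We use the following facts about complex spherical harmonics [22]. The space $L^2$ of the unit sphere of $\mathbb C^N$ is the orthogonal sum of the inequivalent irreducible spaces $\mathcal H_{p,q}$ of harmonics of bidegree $(p,q)$, and
$$\dim\mathcal H_{p,q}=\frac{p+q+N-1}{N-1}\binom{p+N-2}{N-2}\binom{q+N-2}{N-2}.$$
By Frobenius reciprocity, these are exactly the irreducible representations containing a nonzero vector fixed by the stabilizer of $\nu$. In each of them the fixed space is one-dimensional.

Let $P_\nu$ be the orthogonal projection on $L^2(\mathrm U(N))$ given by right averaging over that stabilizer. The operator $\mathbb E_\nu P_\nu$ commutes with left and right translations, so it is scalar on each Peter–Weyl component. Taking traces shows that the scalar is $1/\dim\mathcal H_{p,q}$ on the component of $\mathcal H_{p,q}$, and zero on all others.

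Let $\psi_j(U)$ be the $j$th Fourier coefficient of $u\mapsto\psi(E(u)U)$. Then $\bar\psi_j=(P_\nu\psi_j)(U)$. The frequencies of $E(u)$ on $\mathcal H_{p,q}$ have absolute value at most $\max\{p,q\}$. So only components with $\max\{p,q\}\ge|j|$ contribute, and
$$\mathbb E\|\bar\psi_j\|^2=\langle\mathbb E_\nu P_\nu\psi_j,\psi_j\rangle\le\binom{|j|+N-2}{N-2}^{-1}\le(N/|j|)^{N-2}.\qquad\square$$

From now on, $D=4N+2$ and $S$ is the product of three copies of the unit sphere of $\mathbb R^D$.

**Lemma 4.4** *Let $\psi$ be defined on $S$. Let $a_1,a_2,a_3:\mathbb T^3\to\mathbb R^{2N+2}$ be trigonometric polynomials of degree at most one in each variable, with*
$$\|a_1(v)\|^2=\|a_2(v)\|^2=\|a_3(v)\|^2\le1/2 .$$
*Put $\rho=(1-\|a_1\|^2)^{1/2}$. For independent uniform $O_1,O_2,O_3\in\mathrm O(D)$, define*
$$\bar\psi(v)=\int\psi\Big(\big(O_i(a_i(v),\rho(v)g)\big)_{i=1,2,3}\Big)dg,$$
*where $g$ runs over the unit sphere of $\mathbb R^{2N}$. Then $\mathbb E\|\bar\psi_j\|^2\le(24N/|j|)^{N-2}$ for $j\ne0$.*

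*Proof* Expand $\psi$ in spherical harmonics of degrees $(k_1,k_2,k_3)$. The terms with all $k_i<|j|/3$ form a polynomial of total degree less than $|j|$. Averaging over $g$ removes the odd powers of $\rho$, and $\rho^2$ has degree at most two in each $v_i$. These terms therefore produce a trigonometric polynomial of degree less than $|j|$ in each variable. They do not contribute to $\bar\psi_j$, and we discard them.

Let $P_k$ be the Gegenbauer polynomial for the sphere of $\mathbb R^D$, normalized by $P_k(1)=1$. Fix $v$. Take independent uniform $g,g'$, and put $b=\langle g,g'\rangle$ and $t=1-\rho^2+\rho^2b$. By the Funk–Hecke formula [23], each harmonic component contributes to $\mathbb E\|\bar\psi(v)\|^2$ its squared $L^2$ norm multiplied by $\mathbb E\prod_iP_{k_i}(t)$. There are no cross terms. Since $|P_k|\le1$, it suffices to bound $\mathbb E|P_k(t)|$ for $k\ge|j|/3$.

Laplace's formula [23] states that
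$$P_k(t)=\mathbb E_{b'}\big(t+i\sqrt{1-t^2}\,b'\big)^k,$$
where $b'$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. Let $q=N-2$ and $Y=(1-t^2)(1-b'^2)$. Convexity of the square gives $1-t^2\ge\rho^2(1-b^2)\ge(1-b^2)/2$. Hence
$$\mathbb E|P_k(t)|\le\mathbb Ee^{-kY/2}\le(q/k)^q\,\mathbb EY^{-q}\le(2q/k)^q\,\mathbb E(1-b^2)^{-q}\,\mathbb E(1-b'^2)^{-q}.$$
For a coordinate $b$ of a uniform unit vector in $\mathbb R^M$, with $M\ge2q+2$, the beta integral gives
$$\mathbb E(1-b^2)^{-q}=\prod_{i=1}^q\frac{M-2i}{M-1-2i}\le2^q .$$
Thus $\mathbb E|P_k(t)|\le(8q/k)^q\le(24N/|j|)^{N-2}$. Integrating over $v$ completes the proof. □

We now connect the three spheres with the ERM problem.

**Lemma 4.5** *If $D\le d_3/3+1$, then $S$ satisfies the hypotheses of Lemma 2.1 with $L=CD$.*

*Proof* Divide the cones with $n_i\ge3$ into three groups according to $i$ modulo three. Since the $n_i$ are nonincreasing, each group has $\sum(n_i-2)\ge d_3/3$.

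List the cones of one group as $i_1,i_2,\dots$. Call all coordinates of $\bar x^{i_1}$ *available*, together with all but the first coordinate of each later $\bar x^{i_k}$. There are at least $D$ available coordinates. Keep the shortest list $i_1,\dots,i_t$ that supplies $D$ of them, so that $t\le D$. Select $D$ available coordinates. Doing this in all three groups defines a coordinate projection $\Pi$ onto $(\mathbb R^D)^3$.

Let $J$ change the sign of every $\bar x^i$. Let $q_0(w)$ be the sum of $\|y-Jx\|^2$ and, for each group, the squares of the following quantities:

- $\bar x_1^{i_{k+1}}-x_0^{i_k}$ for $k<t$;
- $x_0^{i_t}-1$;
- the available coordinates in the list that were not selected.

Put $\theta_{G_0}=q_0/12+\|\phi_0\|^2$. Then $0\preceq G_0\preceq I/2$.

The $i$th block of $\phi_0(x,Jx)$ is $(x_0^i-\|\bar x^i\|,0)$. Since $\phi_0$ is nonexpansive in $y$,
$$\sum_i(x^i_0-\|\bar x^i\|)^2\le C\theta_{G_0}(w).$$
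Let $R_k$ be the norm of the available coordinates in the first $k$ cones of a list. Then $R_1=\|\bar x^{i_1}\|$, and for $k>1$,
$$|x_0^{i_k}-R_k|\le\big|x_0^{i_k}-\|\bar x^{i_k}\|\big|+|\bar x_1^{i_k}-x_0^{i_{k-1}}|+|x_0^{i_{k-1}}-R_{k-1}| .$$
Summing and applying the Cauchy–Schwarz inequality gives condition 1 of Lemma 2.1.

For condition 2, prescribe the selected coordinates. Set $x_0^{i_k}=R_k$, set $\bar x_1^{i_{k+1}}=R_k$ for $k<t$, and set the remaining coordinates of $x$ and $z$ to zero. With $y=Jx$, we get $\theta_{G_0}(w)=0$ and $\|w\|^2\le12D$. □

Identify $\mathbb R^D$ with $\mathbb C\times\mathbb C^{N-1}\times\mathbb R^2\times\mathbb R^{2N}$. Let $\mathcal L$ be the real linear space of triples $\omega=(\omega_1,\omega_2,\omega_3)$ of the form
$$\begin{aligned}\omega_1&=(b_1+ib_2,\ t,\ b_3+b_4,\ b_0-b_5,\ g),\\ \omega_2&=(b_0,\ t,\ b_3+b_4,\ b_0-b_5,\ g),\\ \omega_3&=(b_0,\ t,\ b_3-b_4,\ b_0+b_5,\ g),\end{aligned}\tag{4.2}$$
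where $b\in\mathbb R^6$, $t\in\mathbb C^{N-1}$ and $g\in\mathbb R^{2N}$. Define
$$p_h(b)=4(b_0-b_1)^2+b_5^2+h^2(b_3^2+b_4^2)-4hb_2b_5 .$$

**Lemma 4.6** *There is an absolute integer $k_0\ge1$ with the following property. For $h,\eta\in(0,1]$, there is a quadratic form $Q$ of norm at most $C\eta^{-k_0}$ that is nonnegative on $S$ and equals $p_h(b)+\eta$ on $S\cap\mathcal L$.*

*Proof* On $\mathcal L$,
$$\begin{aligned}\|\omega_1\|^2-\|\omega_2\|^2&=b_1^2+b_2^2-b_0^2=:r_1(b),\\ \|\omega_2\|^2-\|\omega_3\|^2&=4(b_3b_4-b_0b_5)=:r_2(b).\end{aligned}$$
We claim that $p_h\ge0$ when $r_1=r_2=0$. If $b_0=0$, then $b_2=0$ and the claim is clear. Otherwise, scale to $b_0=1$. Then $2(1-b_1)\ge b_2^2$ and $b_5=b_3b_4$, and the arithmetic–geometric mean inequality gives
$$b_2^4+b_5^2+h^2b_3^2+h^2b_4^2\ge4h|b_2b_5| .$$
This proves the claim.

For general $\omega$, let $b$ denote the coordinates (4.2) of its orthogonal projection onto $\mathcal L$. On $S$ we have $\|b\|\le C$ and $r_1^2+r_2^2\le C\operatorname{dist}(\omega,\mathcal L)^2$.

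The Łojasiewicz inequality [21] says that if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $g_1$ vanishes wherever $g_2$ does, then $|g_1|^{k_0}\le C|g_2|$ for some $k_0$ and $C$. Apply it on the fixed set $\{\|b\|\le C,\ 0\le h\le1\}\subset\mathbb R^7$. With constants independent of $N$, we obtain
$$\max\{-p_h(b),0\}^{k_0}\le C\operatorname{dist}(\omega,\mathcal L)^2\qquad(\omega\in S).$$
Since also $p_h\ge-C$ on $S$, the form
$$Q(\omega)=p_h(b)+\eta\|\omega\|^2/3+C\eta^{-k_0}\operatorname{dist}(\omega,\mathcal L)^2$$
has the required properties for a sufficiently large $C$. □

**Theorem 4.1** *There are absolute constants $c,C>0$ such that, for every $l\ge0$ and every product $\mathcal K$ of second-order-cones with $d_3\ge C$,*
$$s(\mathcal K,\varepsilon)\ge\varepsilon^{-c\,d_3}\qquad\text{for all }0<\varepsilon\le d_3^{-C}.$$

*Proof* Let $N$ be the largest integer with $D=4N+2\le d_3/3+1$. Then $N\ge d_3/20$ for large $d_3$. Put
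$$h=\varepsilon^{1/(14k_0+18)},\qquad\eta=h^7,\qquad\kappa=h^{7k_0+2},\qquad T=h^{-\beta/160}.$$
By taking the constant in the hypotheses large, we ensure that $N$ is as large as needed, that $Nh$ is as small as needed, and that $24N\le T^{1/2}$.

Write $s=s(\mathcal K,\varepsilon)+1$. Since $T$ is a fixed negative power of $\varepsilon$, it suffices to prove $s>T^{N/8}$. Suppose that $s\le T^{N/8}$.

*Step 1: a factorization.* Take $Q$ from Lemma 4.6. The function
$$\Phi(O,\omega)=Q(O_1^T\omega_1,O_2^T\omega_2,O_3^T\omega_3),\qquad O\in\mathrm O(D)^3,\quad\omega\in S,$$
is nonnegative. By Lemmas 2.1 and 4.5, it has a factorization of order $s$ with error at most
$$CD\eta^{-k_0}\sqrt\varepsilon=CDh^9\le\eta .$$
Lemma 2.2 gives continuous factors $A_O,B_\omega$ and matrices $\alpha_*,\sigma_*$, with $\Gamma=Ch^{-7k_0}$.

*Step 2: averaging both factors.* Choose $O\in\mathrm O(D)^3$, $U\in\mathrm U(N)$ and a unit vector $\nu\in\mathbb C^N$ independently and uniformly. Write
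$$U\nu=(4b_0e^{i\chi},\nu'),\qquad b_0\ge0,\quad\nu'\in\mathbb C^{N-1}.$$
For $v\in\mathbb T^3$, put
$$\zeta=\tfrac14e^{i(v_1-\chi)},\qquad b_3=b_0\sin v_2,\qquad b_4=b_0\sin v_3,\qquad b_5=b_0\sin v_2\sin v_3,$$
and define
$$\begin{aligned}a_1(v)&=(\zeta\nu,\ b_3+b_4,\ b_0-b_5),\\ a_2(v)&=(b_0,\ \zeta\nu',\ b_3+b_4,\ b_0-b_5),\\ a_3(v)&=(b_0,\ \zeta\nu',\ b_3-b_4,\ b_0+b_5).\end{aligned}$$
All three vectors have squared norm
$$\tfrac1{16}+b_0^2(1+\sin^2v_2)(1+\sin^2v_3)\le\tfrac5{16}.$$
They therefore satisfy the hypotheses of Lemma 4.4.

Let $\mathrm U(N)$ act on $\mathbb R^D$ through the first $N$ complex coordinates. Define
$$A(u)=\int_{V\nu=\nu}A_{(O_1(E(u)UV)^{-1},\,O_2,\,O_3)}\,dV,\qquad B(v)=\int B_{(O_i(a_i(v),\,\rho(v)g))_{i}}\,dg .$$
For every $V$ fixing $\nu$,
$$E(u)UV(\zeta\nu)=(b_0e^{i(v_1+u)},\zeta\nu').$$
So, for every pair $(V,g)$, the argument of $Q$ in the corresponding value of $\Phi$ lies in $S\cap\mathcal L$. Its coordinates satisfy $b_1+ib_2=b_0e^{i(v_1+u)}$, and hence $p_h(b)=b_0^2f_h(v_1+u,v_2,v_3)$. Averaging gives
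$$\big|\operatorname{tr}(A(u)B(v))-b_0^2f_h(v_1+u,v_2,v_3)\big|\le3h^7 .\tag{4.3}$$

*Step 3: high frequencies are small.* Condition on $O$ and apply Lemma 4.3 to $A$. Separately, condition on $(U,\nu)$ and apply Lemma 4.4 to $B$. By Lemma 2.2, the normalized Fourier coefficients
$$\tilde A_j=\alpha_*^{-1/2}A_j\alpha_*^{-1/2},\qquad\tilde B_j=\sigma_*^{-1/2}B_j\sigma_*^{-1/2}$$
have expected Frobenius norm at most $s(24N/|j|)^{(N-2)/2}$. There are $O(k^2)$ frequencies with $|j|=k$. Consequently, the expectation of each of the sums
$$\sum_{|j|>T}|j|^4\|\tilde A_j\|,\qquad\sum_{|j|>T}|j|^4\|\tilde B_j\|\tag{4.4}$$
is at most
$$CsT^7(24N/T)^{(N-2)/2}\le CT^{15/2-N/8}\le\kappa/8,$$
once $N$ exceeds an absolute constant.

The squared modulus of the first coordinate of $U\nu$ exceeds $1/(4N)$ with probability $(1-1/(4N))^{N-1}\ge3/4$. By Markov's inequality, we can thus fix $O,U,\nu$ so that both sums in (4.4) are at most $\kappa$ and
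$$b_0^2\ge1/(64N)\ge h.$$

*Step 4: both factors are smooth.* Let $A_0$ and $B_0$ be the means of $A$ and $B$, and put
$$\alpha=A_0+\kappa\alpha_*,\qquad\sigma=B_0+\kappa\sigma_* .$$
Since $B(v)\succeq0$, the Cauchy–Schwarz inequality gives
$$|p^*B_jq|^2\le(p^*B_0p)(q^*B_0q)$$
for all complex vectors $p,q$. Hence $\|\sigma^{-1/2}B_j\sigma^{-1/2}\|\le1$ for every $j$, with no dependence on $s$. Since $\sigma\succeq\kappa\sigma_*$, this norm is also at most $\|\tilde B_j\|/\kappa$.

Use the first bound for $|j|\le T$ and the second for $|j|>T$. The Fourier series of the continuous function $B$ can then be differentiated four times. The same argument applies to $A$. All derivatives of orders $0,\dots,4$ satisfy
$$\pm\partial A\preceq CT^7\alpha,\qquad\pm\partial B\preceq CT^7\sigma .$$
By (4.3) and Lemma 2.2,
$$\operatorname{tr}(\alpha\sigma)\le Cb_0^2+3h^7+3\kappa\Gamma\le Cb_0^2 .$$

Dividing (4.3) by $b_0^2$ leaves an error of at most $3h^6\le h^5$. So Lemma 4.2 applies to $A/b_0^2$, $B$, $\alpha/b_0^2$ and $\sigma$, with $\Lambda=CT^7$. It yields
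$$CT^7\ge h^{-\beta/20}=T^8,$$
which is false for large $T$. □

## 5 Examples

In these examples $l\le n$, the dimension $n$ is sufficiently large, and $\varepsilon\le n^{-C}$. All implied constants are absolute.

*Example 5.1* Let $\mathcal K=(\mathcal K^k)^m$ with $k\ge3$ and $m\ge3$. Then $d_3=(m-2)(k-2)\ge n/9$ and $d_1\le n$. Theorems 2.1 and 4.1 give
$$s(\mathcal K,\varepsilon)=\varepsilon^{-\Theta(n)}.$$
In particular, two cones of the same total dimension $3k$ behave very differently:
$$s(\mathcal K^{3k},\varepsilon)=O(k\varepsilon^{-2}),\qquad s(\mathcal K^k\times\mathcal K^k\times\mathcal K^k,\varepsilon)=\varepsilon^{-\Theta(k)}.$$

*Example 5.2* For the orthant, $d_1=0$. Theorems 2.1 and 3.1 give
$$s(\mathbb R^n_+,\varepsilon)=2^{\Theta(n)},$$
uniformly as $\varepsilon\downarrow0$. For products of the three-dimensional cone used in frictional contact, Example 5.1 gives $\varepsilon^{-\Theta(n)}$. Curvature of the cones thus multiplies the logarithm of the optimal size by a factor of order $\log(1/\varepsilon)$.

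*Example 5.3* The smoothing function $\phi_\mu$ of [5], applied to each factor, satisfies $\|\phi_\mu-\phi_0\|\le\sqrt m\,\mu$. Suppose $\sqrt m\,\mu\le\varepsilon$. Smoothing then changes $\theta_G(w)$ by at most $C\varepsilon(1+\|w\|^2)$. Since $\theta_G^*\le1$, it changes the optimal value by at most $C\varepsilon$. An $\varepsilon$-accurate model of the smoothed problems is therefore a $C\varepsilon$-accurate model of (1.1). So the lower bounds above also hold for the smoothed sample average problems of [5] with such $\mu$, already with three samples.

## 6 Results and discussion

For affine SSOCCP, the ERM problem over one second-order-cone has semidefinite models whose size is polynomial in the dimension and in $1/\varepsilon$. Over three or more equal nonpolyhedral cones, in the range of Sect. 5, no model improves on discretizing the cones by more than a constant factor in the exponent.

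The lower bounds concern the whole class $\mathcal G$ and feasible sets that are independent of the data. They do not address monotone subclasses or relaxations with data-dependent constraints. Nor are they lower bounds on running time. For fixed $m$, the substitution in Theorem 2.1 turns (1.1), restricted to a ball in the new variables, into a quadratic problem with a fixed number of constraints. Bienstock's algorithm [24] solves such problems to feasibility and optimality tolerance $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. For three cones, the exponential cost is thus a cost of the convex reformulation.

Our construction uses three spheres to impose the two quadratic relations behind the Choi–Lam polynomial. We have not determined whether a product of exactly two cones admits models of size polynomial in $n$ and $1/\varepsilon$.
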